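# Learning Unions of Rectangles with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rectangles a hypothesis for a union of $k$ rectangles needs when no point may lie in more than $j$ of them. In the discrete plane the answer is $\Theta(k^{1+1/j}(1/j+j/\log k))$ for all $1\le j\le\log k$. For boxes in a fixed dimension $d$ and a fixed $j$, the answer is $k^{e(d,j)-o(1)}$, where $e(d,j)-1$ is the least ratio at which $j$ negative homothets of a $(d-1)$-dimensional simplex cover that simplex. In dimension three, the exponents for $j=1,2,3$ are $3$, $7/3$ and $2$. The same exponent governs the size of $j$ decision trees combined by the best Boolean rule. For fixed $d$ and $j$, we attain it with a polynomial time learner that asks equivalence and membership queries.

## 1 Introduction

A union of rectangles can be a short description because its rectangles may overlap. A grid of $k/2$ horizontal and $k/2$ vertical bars, for instance, cannot be divided into fewer than $\Omega(k^2)$ disjoint rectangles. Learning algorithms, on the other hand, often divide the domain and treat each part separately, so that their hypotheses have little or no overlap. It is natural to ask how much overlap a small hypothesis needs.

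Chen and Homer [CH] learn a union of $k$ rectangles in $\{1,\ldots,n\}^2$ by dividing the plane into at most $2k+1$ vertical slabs. In each slab they learn a "tree", that is, a union of rectangles that meet a common vertical line, its "trunk". A tree splits into linearly many disjoint rectangles. Their hypotheses, which have up to $8k^2-2$ rectangles, are thus essentially disjoint unions, and the grid shows that such hypotheses must be quadratic. But the grid is no obstacle once a point may be covered twice. What can be done with two layers of trees, or with $j$ layers?

Later work on this class reduced the hypothesis size without restricting the overlap. Bshouty, Goldberg, Goldman and Mathias [BGGM] learn unions of $k$ boxes in a fixed dimension $d$ with hypotheses of $O(kd\log k)$ boxes. Bshouty and Burroughs [BB] showed that learning with small hypotheses is as hard as approximating the smallest representation, and no harder. Bounded overlap has been studied as a restriction on the target: Beimel and Kushilevitz [BK] learn disjoint unions of boxes in any dimension, and DNF formulas in which each assignment satisfies $O(1)$ terms are learned in [BBBKV].

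A closely related question is the trade-off between the number and the size of the trees in an ensemble of decision trees. Komusiewicz, Kunz, Sommer and Sorge [KKSS] compare an ensemble with a single tree. Akutsu, Melkman and Takasu [AMT] reduce the number of trees in majority votes over Boolean variables. For unions of $k$ boxes, the bound $\Theta(k^d)$ for overlap one, or for one decision tree, is folklore. Upper bounds $k^{1+\varepsilon}$ for a sufficiently large constant overlap can be extracted from multi-level range trees [BM]. We know of no earlier superlinear lower bound for any overlap $j\ge2$.

Let $f_d(k,j)$ be the number of boxes needed, in the worst case, to rewrite a union of $k$ boxes with overlap at most $j$. In section 3 we prove that

$$f_2(k,j)=\Theta\left(k^{1+1/j}\left(\frac1j+\frac{j}{\log k}\right)\right)\qquad(1\le j\le\log k),$$

with absolute constants. Thus two layers of trees bring $k^2$ down to $k^{3/2}$, nothing of overlap two does better, and linear size requires overlap $\Omega(\log k)$.

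In section 4 we find the exponent of $f_d(k,j)$ for all fixed $d$ and $j$. It equals $1+\lambda$, where $\lambda$ is the least number such that $j$ translates of $-\lambda\Delta$ cover the $(d-1)$-dimensional simplex $\Delta$. This is a classical covering problem. For example, the exponent $7/3$ for $d=3$, $j=2$ comes from the ratio $4/3$ that Januszewski and Lassak [JL] obtained for the triangle. Our upper bound uses a disjunction of $j$ decision trees. Our lower bound also holds for every other Boolean function of $j$ decision trees, and it tolerates a small constant fraction of errors. In section 5 we turn the upper bound into a learning algorithm.

The proofs use several known ideas. The upper bounds develop the slab decompositions of range searching; see [BM], and Chan and Har-Peled [CHP] for a recent combinatorial use. The planar lower bound uses a digit-reversal configuration of the kind found in Chazelle [Ch] and in Pach and Tardos [PT]. The general lower bound combines the discrepancy estimate of Babai, Nisan and Szegedy [BNS] with the principle that few witnesses give a polynomial of low degree, as in Karchmer, Newman, Saks and Wigderson [KNSW].

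## 2 Preliminaries

For integers $a\le b$ we write $[a,b]$ for $\{a,\ldots,b\}$. The symbol $\log$ denotes the logarithm to base two. A box is a product $B=B_1\times\cdots\times B_d$ of intervals in $[1,n]$. If $B_i=[a,b]$, then the *faces* of $B$ on axis $i$ are at the positions $a-\frac12$ and $b+\frac12$. As in [CH], U-$k$-$BOX_n^d$ is the class of unions of at most $k$ boxes.

A learner has to find a target $C_t$ in this class. A membership query returns the label of a point. An equivalence query presents a hypothesis $H$, and returns a point on which $H$ and $C_t$ differ if there is one. The hypothesis space must contain every possible target. Hence a lower bound on the size of representations applies to every learner, whatever its time and number of queries.

A family of boxes has *overlap* at most $j$ if no point lies in more than $j$ of its members. It is a *cover* of $C$ if its union is exactly $C$. Define $f_d(k,j)$ as the least $N$ such that, for all $n$, every $C\in$ U-$k$-$BOX_n^d$ has a cover with at most $N$ boxes and overlap at most $j$. The faces of $k$ boxes divide each axis into at most $2k+1$ intervals. Contracting these intervals to points does not change the least size of such a cover, so one may always take $n=2k+1$.

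A *decision tree* makes tests of the form $x_i\le a$. Its leaves, which we identify with boxes that partition the domain, are labelled 0 or 1. To treat covers and ensembles together, we define a *$j$-fold representation* of a set $H$. It consists of a family of boxes of overlap at most $j$, an assignment of one of $j$ colors to each box, and a Boolean rule that decides whether $x\in H$ from the set of colors of the boxes containing $x$. A cover of overlap at most $j$ is such a representation, with one color. So is any Boolean function of $j$ decision trees: give color $m$ to the leaves labelled 1 in the $m$-th tree.

We now define the exponent. For $\beta\in\mathbb R^d_{\ge0}$ let $|\beta|=\sum_i\beta_i$ be its norm, and let

$$\Delta=\{\alpha\in\mathbb R^d_{\ge0}:|\alpha|=1\}.$$

Vectors $\beta^1,\ldots,\beta^j\in\mathbb R^d_{\ge0}$ *dominate* a set $A\subseteq\Delta$ if every $\alpha\in A$ satisfies $\alpha\le\beta^m$, coordinatewise, for some $m$. For $A$ finite and nonempty, or $A=\Delta$, put

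$$e(A,j)=\min\{\max_m|\beta^m|:\beta^1,\ldots,\beta^j\text{ dominate }A\},\qquad e(d,j)=e(\Delta,j).$$

Intuitively, $\alpha$ describes a grid of $k$ cells with $k^{\alpha_i}$ intervals on axis $i$. A grid described by $\beta$ has $k^{|\beta|}$ cells and refines all the grids with $\alpha\le\beta$.

**Proposition 2.1** *Let $d\ge2$.*

1. *$e(d,j)$ is a computable rational number, attained by rational vectors.*
2. *$e(d,j)-1$ is the least $\lambda\ge 0$ such that $j$ translates of $-\lambda\Delta$ cover $\Delta$.*
3. *For $A_M=\{\alpha\in\Delta:M\alpha\in\mathbb Z^d\}$ one has $e(A_M,j)\ge e(d,j)-d/M$.*

**Proof.** The vectors fail to dominate $\Delta$ exactly when there are $\alpha\in\Delta$ and a map $\varphi:[1,j]\to[1,d]$ with $\alpha_{\varphi(m)}>\beta^m_{\varphi(m)}$ for all $m$. For a given $\varphi$, such an $\alpha$ exists exactly when

$$\sum_{i\in\operatorname{im}\varphi}\max\{\beta^m_i:\varphi(m)=i\}<1.$$

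So the dominating tuples form a finite union of closed rational polyhedra, and (1) follows by linear programming.

For (2), the points of the hyperplane $\sum\alpha_i=1$ that satisfy $\alpha\le\beta$ form the set $\beta-(|\beta|-1)\Delta$, if $|\beta|\ge1$. Every translate of $-\lambda\Delta$ that meets $\Delta$ has this form with $\beta\ge0$, and dominating vectors can be increased until their norms are equal.

For (3), every $\alpha\in\Delta$ has some $\alpha'\in A_M$ with $\alpha'_i\ge\lfloor M\alpha_i\rfloor/M$ for all $i$. Adding $1/M$ to all coordinates therefore turns vectors that dominate $A_M$ into vectors that dominate $\Delta$. □

For $z_1,\ldots,z_d\in\{0,1\}^r$, the generalized inner product is $GIP(z)=\sum_{s=1}^r\prod_{i=1}^d z_{i,s}\bmod 2$. We use the following standard form of the estimate in [BNS].

**Proposition 2.2** *Let $d\ge2$. Let $\phi_1,\ldots,\phi_d$ be real functions of $z=(z_1,\ldots,z_d)$ such that $|\phi_i|\le1$ and $\phi_i$ does not depend on $z_i$. For uniformly distributed $z$,*

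$$\Big|\mathbf E\Big[(-1)^{GIP(z)}\prod_i\phi_i(z)\Big]\Big|\le(1-2^{1-d})^{r/2^d}.$$

**Proof.** Apply the Cauchy–Schwarz inequality once for each $i$, removing $\phi_i$ and duplicating $z_i$. The $2^d$-th power of the left side is then at most $\mathbf E(-1)^{GIP(z+z')}$, with $z,z'$ independent and addition modulo two. This equals $(1-2^{1-d})^r$. □

## 3 Layers of Trees in the Plane

The *width* of a rectangle is its number of columns. We first determine what one layer of trees can do.

**Lemma 3.1** *Let $s\ge1$ be an integer. A union of rectangles of widths $w_1,\ldots,w_m\ge s$ is a disjoint union of at most $12\sum_i w_i/s$ rectangles.*

**Proof.** Divide the domain into slabs of $s$ consecutive columns, the last possibly narrower. A rectangle of width $w\ge s$ meets at most $w/s+2\le3w/s$ slabs. Its piece in each of them contains the first or the last column of the slab. So the pieces in a slab form two trees, whose trunks are these two columns.

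Suppose a slab has $p\ge1$ pieces. Their horizontal sides determine at most $2p-1$ bands. Within a band all rows of the union are equal and consist of at most two intervals. Hence the union of the pieces consists of at most $4p$ disjoint rectangles. □

The next lemma applies to all covers, whether or not they are arranged in layers.

**Lemma 3.2** *Let $h\ge j\ge1$ and $b\ge1$ be integers. There is a union of $(h+1)b^h$ rectangles every cover of which with overlap at most $j$ has at least $(h+1-j)b^{h+1}$ rectangles.*

**Proof.** Number rows and columns from 0, and write their numbers with $h+1$ digits in base $2b+1$, most significant first. A string is *odd* if all its digits are odd. Let $\ell(x)$ be the length of the longest odd prefix of $x$, and put

$$C=\{(x,y):\ell(x)+\ell(y)\ge h\}.$$

For odd strings $u,v$ whose lengths satisfy $|u|+|v|=h$, let $R(u,v)$ be the rectangle in which $x$ begins with $u$ and $y$ begins with $v$. There are $(h+1)b^h$ such rectangles, and their union is $C$. The *marks* of $R(u,v)$ are the points

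$$q(u,v,c)=(uc0\cdots0,\;vc0\cdots0),\qquad c=0,2,\ldots,2b.$$

They increase with $c$ in both coordinates, and they satisfy $\ell(x)=|u|$ and $\ell(y)=|v|$.

We claim that a rectangle $D\subseteq C$ contains marks of at most one $R(u,v)$. Suppose it contains a mark $(x,y)$ of $R(u,v)$ and a mark $(x',y')$ of $R(u',v')$. Since $(x,y')$ and $(x',y)$ lie in $C$, we have $|u|+|v'|\ge h$ and $|u'|+|v|\ge h$. Thus $|u|=|u'|$ and $|v|=|v'|$. If $u<u'$, increase the last digit of $u$ by one and append zeros. This gives a number $x''$ between $x$ and $x'$ with $\ell(x'')=|u|-1$. Then $(x'',y)$ lies in $D$ but not in $C$, a contradiction. By symmetry $u=u'$ and $v=v'$, as claimed.

Fix a cover of $C$ with overlap at most $j$. A *link* is a pair of consecutive marks $q(u,v,a-1)$, $q(u,v,a+1)$, where $a$ is an odd digit. It is *broken* if no rectangle of the cover contains both marks. Assign to each broken link a rectangle of the cover that contains its lower mark. By the claim, and because the marks increase in both coordinates, this is the highest mark in that rectangle. The assignment is therefore one-to-one, and it remains to count broken links.

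An odd string $a_0\cdots a_h$ and an index $m\in[0,h]$ determine the link with

$$u=a_0\cdots a_{m-1},\qquad a=a_m,\qquad v=a_ha_{h-1}\cdots a_{m+1}.$$

Every link arises exactly once in this way. For each $m$, the point $p=(a_0\cdots a_h,\;a_h\cdots a_0)$ lies between the two marks of this link in both coordinates. So every unbroken link of the string gives a rectangle of the cover that contains $p$. By the claim, different values of $m$ give different rectangles. Hence each of the $b^{h+1}$ odd strings has at least $h+1-j$ broken links. □

**Theorem 3.3** *For $k\ge8$ and $1\le j\le\log k$,*

$$f_2(k,j)=\Theta\left(k^{1+1/j}\left(\frac1j+\frac j{\log k}\right)\right),$$

*with absolute constants. The upper bound is attained by $j$ families of disjoint rectangles.*

**Proof.** For the upper bound take $n=2k+1$, and put

$$L=\ln n,\qquad\sigma=\min\{j,L/j\},\qquad g=(L+\sigma)/j.$$

Note that $\sigma\le g$. Choose a real $z$ uniformly with $0\le z<\sigma$. Set $\tau_0=0$ and $\tau_i=ig-z$ for $1\le i\le j$. These numbers increase, and $\tau_j>L$. Put a rectangle of width $w$ into the layer $i\in[0,j-1]$ for which $\tau_i\le\ln w<\tau_{i+1}$. Apply Lemma 3.1 to layer $i$ with $s=\lceil\exp\tau_i\rceil$. We obtain a cover by $j$ families of disjoint rectangles. A rectangle in layer $i$ with $u=\ln w$ contributes at most $12\exp(u-\tau_i)$ to the bound on its size.

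We estimate the expectation of $\exp(u-\tau_i)$. The case $i=0$ requires $z<g-u$. If it can occur, it contributes at most $\exp(u)(g-u)/\sigma\le\exp(g)/\sigma$. If $i\ge1$, then $u-\tau_i$ is the remainder of $u+z$ modulo $g$. Since $\sigma\le g$, this remainder has density at most $1/\sigma$ between 0 and $g$. So these cases together also contribute at most $\exp(g)/\sigma$. For some $z$ the cover therefore has at most $24k\exp(g)/\sigma$ rectangles. Finally, $\exp(g)\le3n^{1/j}\le9k^{1/j}$ and $1/\sigma\le1/j+j/\ln k$.

For the lower bound put

$$h=j+\lfloor j^2/\log k\rfloor,\qquad b=\lfloor(k/(h+1))^{1/h}\rfloor,\qquad\kappa=(h+1)b^h.$$

Then $h\le2j$ and $h+1\le k$, so $b\ge1$ and $\kappa\le k$. Since $(h+1)^{1/h}\le2$ and $(1/j-1/h)\log k\le1$, we have $b\ge k^{1/h}/4\ge k^{1/j}/8$.

Place $\lfloor k/\kappa\rfloor$ copies of the set of Lemma 3.2 side by side, separated by empty columns. Their union consists of at most $k$ rectangles, and each rectangle of a cover lies in one copy. A cover with overlap at most $j$ thus has size at least

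$$\frac k2\cdot b\cdot\frac{h+1-j}{h+1}\ \ge\ \frac k2\cdot\frac{k^{1/j}}8\cdot\frac{1+j^2/\log k}{6j}\ =\ \frac{k^{1+1/j}}{96}\left(\frac1j+\frac j{\log k}\right).\qquad\square$$

**Remark.** For $j\ge\log k$ it follows that $f_2(k,j)=\Theta(k)$. The planar problem is therefore settled for all $k$ and $j$, up to a constant factor.

## 4 The Exponent for U-$k$-$BOX_n^d$

In this section $d$ and $j$ are fixed, and the constants in bounds involving $k$ may depend on them. We prove the upper bound for weighted boxes, because the learner of section 5 needs this form. The total weight of a family $\mathcal F$ is written $\mu(\mathcal F)$.

**Theorem 4.1** *Let $\mathcal B$ be a finite family of boxes with positive rational weights and $\mu(\mathcal B)\le k$, where $k\ge2$. There are $j$ decision trees with $O(k^{e(d,j)})$ leaves that have the following property. If $x$ is a point and $\mathcal X\subseteq\mathcal B$ is a family of boxes containing $x$ with $\mu(\mathcal X)\ge1$, then one of the $j$ leaves containing $x$ lies inside a member of $\mathcal X$. The trees can be constructed in time polynomial in $k$ and the length of the input.*

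In particular, if $\mathcal B$ consists of $k$ boxes of weight one, then each of them is a union of leaves.

**Proof.** Fix rational vectors $\beta^1,\ldots,\beta^j$ attaining $e(d,j)$. Let $\Gamma$ be the set of all their coordinates, and put $L=|\Gamma|+1$ and $D=2L^d$. A box $B$ *cuts* an interval $I$ on axis $i$ if $I$ meets $B_i$ but is not contained in it.

For a subfamily $\mathcal F\subseteq\mathcal B$, an axis $i$ and $\gamma\in\Gamma$, define a partition $\Pi(\mathcal F,i,\gamma)$ of $[1,n]$ into intervals as follows. Place the weight of each box of $\mathcal F$ at both of its faces on axis $i$. Sweep from left to right, and divide the axis at a face as soon as the weight accumulated since the last division exceeds $\mu(\mathcal F)/(Dk^\gamma)$. There are at most $2Dk^\gamma$ divisions.

Let $\mathcal F(i,\gamma,x)$ consist of the members of $\mathcal F$ that cut the interval of this partition containing $x_i$. Each of them has a face strictly inside that interval, so

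$$\mu(\mathcal F(i,\gamma,x))\le\frac{\mu(\mathcal F)}{Dk^\gamma}.\tag{1}$$

*Constructing the trees.* For each $\beta\in\{\beta^1,\ldots,\beta^j\}$ we build a tree $T_\beta$ with $d$ levels of multiway splits. Each node carries a list of subfamilies of $\mathcal B$, and the list of the root contains only $\mathcal B$.

A node at depth $i-1$ is split along axis $i$ by the common refinement of the partitions $\Pi(\mathcal F,i,\gamma)$, where $\mathcal F$ ranges over its list and $\gamma$ over the elements of $\Gamma$ with $\gamma\le\beta_i$. A child inherits the list. It also adds the families $\mathcal F(i,\gamma,x)$ for the same $\mathcal F$ and $\gamma$, where $x$ is any point of the child. These families do not depend on the choice of $x$.

A list at depth $i$ has at most $L^i$ members. Thus a node at depth $i-1$ has $O(k^{\beta_i})$ children, and $T_\beta$ has $O(k^{|\beta|})$ leaves. Replacing multiway splits by binary tests does not change the leaves. The construction takes polynomial time.

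*Finding a suitable tree for $x$.* Fix $x$ and $\mathcal X$ as in the statement. Starting from $\mathcal X_0=\mathcal X$ and $\mathcal F_0=\mathcal B$, we define families $\mathcal X_i\subseteq\mathcal F_i$ and numbers $\gamma_i$ for $i=1,\ldots,d$.

Classify each $B\in\mathcal X_{i-1}$ by the largest $\gamma\in\Gamma$ such that $B\in\mathcal F_{i-1}(i,\gamma,x)$. Use one extra class for the boxes that have no such $\gamma$. Let $\mathcal X_i$ be the heaviest of these $L$ classes. If it is the class of $\gamma$, put $\gamma_i=\gamma$ and $\mathcal F_i=\mathcal F_{i-1}(i,\gamma,x)$. If it is the extra class, put $\gamma_i=0$ and $\mathcal F_i=\mathcal F_{i-1}$.

We have $\sum_i\gamma_i<1$. This is clear if the extra class was chosen every time. Otherwise (1) gives

$$L^{-d}\le\mu(\mathcal X_d)\le\mu(\mathcal F_d)\le k^{1-\sum_i\gamma_i}/D,$$

so that $k^{1-\sum_i\gamma_i}\ge2$. Consequently some $\alpha\in\Delta$ has $\alpha_i>\gamma_i$ for all $i$. One of our $j$ vectors, say $\beta$, dominates $\alpha$, and so $\beta_i>\gamma_i$ for all $i$.

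By induction, $\mathcal F_i$ is on the list of the node of $T_\beta$ at depth $i$ that contains $x$. Hence the $i$-th side of the leaf containing $x$ lies inside the interval $I$ of $\Pi(\mathcal F_{i-1},i,\beta_i)$ that contains $x_i$. Take any $B\in\mathcal X_d$. Since $B\in\mathcal X_i$ and $\beta_i$ is an element of $\Gamma$ larger than $\gamma_i$, the box $B$ does not cut $I$. As $x_i\in B_i$, this means $I\subseteq B_i$. This holds for every $i$, so the leaf lies inside $B$. □

For the lower bound we superimpose one pseudorandom pattern for each of finitely many grid shapes.

**Theorem 4.2** *Let $d\ge2$, and let $A\subseteq\Delta$ be finite and nonempty. There are constants $c,\delta>0$, depending only on $d$, $j$ and $A$, with the following property. For every sufficiently large $k$ there are $n\le k$ and $C\in$ U-$k$-$BOX_n^d$ such that, if $H$ differs from $C$ on at most $\delta n^d$ points, then every $j$-fold representation of $H$ has at least $ck^{e(A,j)}$ boxes.*

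**Proof.** Write $m$ for the number of points of $A$, and $e=e(A,j)\ge1$. Put

$$\delta=2^{-m-3},\qquad K=2dj/\delta,\qquad Q=j(d+1)^m.$$

Choose a constant $r$ so large that $\eta=(1-2^{1-d})^{r/2^d}$ satisfies

$$(2+2^j(Q+1)^j)\,\eta\le\delta.\tag{2}$$

Let $t$ be the largest integer with $m2^{t+dr}\le k$, and let $n=2^{t+r}$. We number the points of each axis from 0 and write them with $t+r$ bits, most significant first. Probabilities, expectations and volumes refer to the uniform distribution on the domain.

*The target concept.* For $\alpha\in A$, the *window* $W_i(\alpha)$ consists of the $r$ bits of $x_i$ that follow its first $\lfloor\alpha_it\rfloor$ bits. We take $k$ so large that $W_i(\alpha)$ and $W_i(\alpha')$ are disjoint whenever $\alpha_i\ne\alpha'_i$. Define

$$\chi_\alpha(x)=(-1)^{GIP(W_1(\alpha),\ldots,W_d(\alpha))},\qquad C=\{x:\chi_\alpha(x)=-1\text{ for some }\alpha\in A\}.$$

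The function $\chi_\alpha$ is determined by the first $\lfloor\alpha_it\rfloor+r$ bits of each $x_i$. It is thus constant on the cells of a grid with at most $2^{t+dr}$ cells. Hence $C$ is a union of at most $k$ boxes.

Call a function *$\alpha$-blind* if it is a product of functions of absolute value at most one, each of which does not depend on at least one of the windows $W_1(\alpha),\ldots,W_d(\alpha)$. Fixing the bits outside these windows and applying Proposition 2.2, we get

$$|\mathbf E[\chi_\alpha\phi]|\le\eta\quad\text{for every $\alpha$-blind }\phi.\tag{3}$$

If $\alpha'\ne\alpha$, then $\chi_{\alpha'}$ is $\alpha$-blind, since it does not depend on $W_i(\alpha)$ when $\alpha_i\ne\alpha'_i$. So every nonempty product of distinct functions $\chi_\alpha$ has mean at most $\eta$ in absolute value. In particular,

$$\Pr[x\notin C]=\mathbf E\prod_{\alpha\in A}\frac{1+\chi_\alpha}2\ge2^{-m}-\eta.$$

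Let $\chi=\prod_{\alpha\in A}\chi_\alpha$. Since $\chi=1$ outside $C$, we have $\mathbf E[1_C\chi]=\mathbf E\chi-\Pr[x\notin C]$. Therefore

$$|\mathbf E[1_C\chi]|\ge2^{-m}-2\eta.\tag{4}$$

Suppose now that $H$ is as in the statement and has a $j$-fold representation with at most $\delta(2K)^{-d}2^{te}$ boxes. We derive a contradiction to (4). This proves the theorem, because $2^t>k/(m2^{dr+1})$.

*Discarding and trimming boxes.* Put $\ell_i(\alpha)=n2^{-\lfloor\alpha_it\rfloor}$. A box $B$ of the representation is *long for $\alpha$ on axis $i$* if $B_i$ has at least $K\ell_i(\alpha)$ points. It *sees* $\alpha$ if it is long for $\alpha$ on no axis. Let $\beta(B)$ be the coordinatewise maximum of the points that $B$ sees, or zero if it sees none. The volume of $B$ is at most $(2K)^d2^{-t|\beta(B)|}$. So the boxes with $|\beta(B)|\ge e$ have total volume at most $\delta$. We discard them.

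Consider a remaining box $B$ and an axis $i$ on which it is long for some $\alpha$. Let $\ell$ be the largest $\ell_i(\alpha)$ among these $\alpha$. Trim $B_i$ to the union of the intervals $[a\ell,(a+1)\ell-1]$, with $a$ an integer, that it contains. This removes at most a fraction $2/K$ of $B_i$. All the numbers $\ell_i(\alpha)$ are powers of two. Therefore membership in the trimmed box does not depend on $W_i(\alpha)$ whenever the original box was long for $\alpha$ on axis $i$.

The volumes of all boxes add up to at most $j$, so trimming affects a set of volume at most $2dj/K=\delta$. Let $h$ be the Boolean function obtained by applying the rule of the representation to the trimmed boxes. Then

$$\Pr[h\ne1_C]\le3\delta.\tag{5}$$

*Expanding $h$ as a polynomial.* The *type* of a trimmed box records its color. For each $\alpha\in A$, it also records either that the original box sees $\alpha$, or the first axis on which the original box is long for $\alpha$. At most $Q$ types occur. All boxes of one type $\xi$ have the same vector $\beta(B)$, which we call $\beta(\xi)$, and $|\beta(\xi)|<e$. Let $u_\xi$ be the indicator of the union of the trimmed boxes of type $\xi$. If these boxes do not see $\alpha$, they all ignore the same window of $\alpha$, so $u_\xi$ is $\alpha$-blind.

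The function $h$ is a Boolean function of the $u_\xi$. Its multilinear expansion is

$$h=\sum_Sc_S\prod_{\xi\in S}u_\xi,\qquad|c_S|\le2^{|S|},$$

where the bound on the coefficients follows from Möbius inversion. The overlap is at most $j$, so all products with $|S|>j$ vanish identically. At most $(Q+1)^j$ sets $S$ remain.

For any remaining $S$, the vectors $\beta(\xi)$ with $\xi\in S$ number at most $j$ and have norms less than $e(A,j)$. They cannot dominate $A$. So some $\alpha\in A$ is seen by no type in $S$, and $\chi\prod_{\xi\in S}u_\xi$ is $\chi_\alpha$ times an $\alpha$-blind function. By (3),

$$|\mathbf E[h\chi]|\le2^j(Q+1)^j\eta.$$

Together with (4), (5) and (2), this gives

$$2^{-m}\le2\eta+3\delta+2^j(Q+1)^j\eta\le4\delta=2^{-m-1},$$

a contradiction. □

**Corollary 4.3** *Fix $d\ge2$ and $j\ge1$. Then*

$$f_d(k,j)=O(k^{e(d,j)}),\qquad f_d(k,j)=\Omega(k^{e(d,j)-\varepsilon})\quad\text{for every }\varepsilon>0.$$

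*The same bounds hold for the total number of leaves needed, in the worst case, to express a union of $k$ boxes as a Boolean function of $j$ decision trees.*

**Proof.** Apply Theorem 4.1 with unit weights, and label a leaf 1 if it lies inside one of the boxes. The leaves labelled 1 form a cover with overlap at most $j$. The lower bounds follow from Theorem 4.2 and Proposition 2.1(3). □

**Remark.** A trunk saves exactly one dimension. Call a union of $k$ boxes a tree if all of them meet one hyperplane $x_d=t_0$. Apply Theorem 4.1, with unit weights, to their projections on this hyperplane. Over each leaf take the union of the $d$-th sides of the boxes whose projections contain the leaf. This union is empty or an interval, since all these sides contain $t_0$. We obtain a cover with overlap at most $j$ and $O(k^{e(d-1,j)})$ boxes. Concepts lying inside the hyperplane show that the exponent is best possible. For the trees of [CH] it is $e(1,j)=1$.

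We finally evaluate the exponent. Let $\vartheta_m$ be the least density of a covering of $\mathbb R^m$ by translates of a simplex. Januszewski [J] proved that $\vartheta_2=3/2$.

**Proposition 4.4** *Let $d\ge2$.*

1. *$e(d,1)=d$, $\ e(2,j)=1+1/j$, and $e(d,2)=d-\lfloor d^2/4\rfloor/d$. In these cases the lower bounds of Corollary 4.3 hold with $\varepsilon=0$.*
2. *$e(3,3)=2$.*
3. *For fixed $d$ and $j\to\infty$, $\ e(d,j)=1+(1+o(1))(\vartheta_{d-1}/j)^{1/(d-1)}$.*
4. *For $2\le j\le2^d$, $\ d/(2\lceil\log j\rceil)\le e(d,j)\le8d/\log j$.*

**Proof.** (1) We prove each lower bound for a finite set $A$, so that Theorem 4.2 gives the last assertion. One vector dominating the vertices of $\Delta$ has norm at least $d$, and $(1,\ldots,1)$ dominates $\Delta$.

For $d=2$, the vectors $(i/j,\,1-(i-1)/j)$ with $i\in[1,j]$ dominate $\Delta$. Conversely, two of the $j+1$ points of $A_j$ are dominated by the same vector, whose norm is then at least $1+1/j$.

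For $j=2$ let $m=\lfloor d/2\rfloor$. Let $\beta$ be 1 on the first $m$ coordinates and $(d-m)/d$ on the others. Let $\beta'$ be $m/d$ on the first $m$ coordinates and 1 on the others. If $\alpha\not\le\beta$, one of the last $d-m$ coordinates of $\alpha$ exceeds $(d-m)/d$, and so $\alpha\le\beta'$. Both norms equal $d-m(d-m)/d$.

Conversely, let $\beta,\beta'$ dominate $A_d$. We may assume that their coordinates are multiples of $1/d$ and at most 1. Let $S=\{i:\beta_i=1\}$, and now let $m=|S|$. The vertices of $\Delta$ force $\beta'_i=1$ outside $S$. If $m$ is 0 or $d$, one of the norms is $d$. Otherwise let $c=\beta_i$ be the least coordinate of $\beta$ outside $S$, and let $c'=\beta'_{i'}$ be the least coordinate of $\beta'$ in $S$. The point of $A_d$ with $\alpha_i=c+1/d$ and $\alpha_{i'}=1-c-1/d$ must be dominated by $\beta'$, so $c+c'\ge1-1/d$. Hence $c\ge(d-m)/d$ or $c'\ge m/d$. In either case one of the norms is at least $d-m(d-m)/d\ge d-\lfloor d^2/4\rfloor/d$.

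(2) The three permutations of $(1,\frac12,\frac12)$ dominate the triangle. Suppose three vectors of norm less than 2 do so. Then each dominates exactly one vertex, and we may take it to be a permutation of some $(1,a,b)$ with $a+b<1$. It dominates fractions $a$ and $b$ of two edges and nothing of the third. So the three vectors do not dominate the whole boundary.

(3) Put $m=d-1$, and let $N(\lambda)$ be the least number of translates of $-\Delta$ that cover $\Delta/\lambda$. Let $V$ be the volume of $\Delta/\lambda$. The least density of a covering of an $m$-dimensional cube of side $s$ tends to $\vartheta_m$ as $s\to\infty$. For fixed $s$ and $\lambda\to0$, the set $\Delta/\lambda$ is covered by $(1+o(1))V/s^m$ such cubes. It also contains $(1-o(1))V/(s+2)^m$ such cubes at mutual distance at least 2, and no translate of $-\Delta$ meets two of these. Letting $s$ grow gives $N(\lambda)=(\vartheta_m+o(1))\lambda^{-m}$. Now apply Proposition 2.1(2).

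(4) Write $e=e(d,j)$ and $s=\lceil\log j\rceil\le d$. Consider the points of $\Delta$ with $s$ coordinates equal to $1/s$. A vector of norm at most $e$ has at most $se$ coordinates that are at least $1/s$. It therefore dominates at most a fraction $(se/d)^s$ of these points. Thus $j(se/d)^s\ge1$, and $e\ge d/(2s)$.

For the upper bound let $g=1+\lfloor\frac12\log j\rfloor\le d$, and divide the coordinates into $g$ groups of size at most $2d/g$. For each choice of nonnegative integers $a_1,\ldots,a_g$ with sum $g-1$, take the vector that equals $(a_q+1)/g$ on group $q$. There are $\binom{2g-2}{g-1}\le4^{g-1}\le j$ such vectors, each of norm at most $4d/g\le8d/\log j$. If $\alpha\in\Delta$ has group sums $\sigma_q$, then the integers $\max\{\lceil g\sigma_q\rceil-1,0\}$ have sum at most $g-1$. Increasing them to sum $g-1$ gives one of our vectors that dominates $\alpha$. □

## 5 An Algorithm for Learning with Bounded Overlap

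A learner does not know the boxes of the target, and so cannot apply Theorem 4.1 to them. It can, however, compute a fractional cover of its current hypothesis. We combine this with the method of refining a grid, as in [BGGM] and [BB]. Extending the terminology of [CH], an *edge-witness* is a pair of adjacent points on an axis-parallel line of which exactly one lies in the target.

**Theorem 5.1** *For fixed $d\ge2$ and $j\ge1$, there is an algorithm that learns U-$k$-$BOX_n^d$ in time polynomial in $k$ and $\log n$, with at most $2dk+1$ equivalence queries and $O(k^d+k\log n)$ membership queries. Each hypothesis is a disjunction of $j$ decision trees with $O(k^{e(d,j)})$ leaves, and hence a union of $O(k^{e(d,j)})$ boxes with overlap at most $j$. No learner whose hypotheses are $j$-fold representations achieves a smaller exponent of hypothesis size.*

**Proof.** The last assertion follows from Theorem 4.2 and Proposition 2.1(3). The algorithm keeps a partition of each axis into intervals, initially the trivial one. These partitions define a grid. Let $\rho(x)$ be the coordinatewise least point of the cell containing $x$. Each stage has three tasks.

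**Task 1: Labelling the Grid.** Ask a membership query for the least point of each cell, unless its label is already known. Put $H=\{x:\rho(x)\in C_t\}$.

**Task 2: Reducing the Overlap.** Consider all boxes that are unions of cells and lie inside $H$. By linear programming, give them nonnegative weights of least total such that every cell of $H$ is covered with weight at least one. Apply Theorem 4.1 to the boxes of positive weight, and label a leaf 1 if it lies inside one of them. By that theorem, the disjunction of the $j$ trees is exactly $H$. Ask an equivalence query for it, and stop if it is correct.

**Task 3: Refining the Grid.** A counterexample $x$ has a label different from that of $\rho(x)$. Change $x$ into $\rho(x)$ one coordinate at a time, asking membership queries, until the label changes. Then use binary search on that coordinate to find an edge-witness. Divide the corresponding axis between its two points.

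The edge-witness lies inside one cell, so the division is new. Its positive point belongs to a box of the target, and this box has a face between the two points. Hence each axis is divided at most $2k$ times, and there are at most $2dk$ counterexamples. Each costs at most $d+\lceil\log n\rceil$ membership queries in Task 3. The least point of a cell remains the least point of a cell after refinement, so Task 1 asks at most $(2k+1)^d$ queries in all.

The map $\rho$ acts on each coordinate separately and monotonically. The preimage under $\rho$ of a box is therefore empty or a box made of cells. So $H$ is a union of at most $k$ of the boxes considered in Task 2, and the optimum of the linear program is at most $k$. Theorem 4.1 gives the bound on the leaves. The program has $O(k^{2d})$ variables and $O(k^d)$ covering constraints, so every stage takes polynomial time. □

## 6 Concluding Remarks

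The quadratic hypotheses of Chen and Homer lie at one end of a trade-off between size and overlap. We have determined this trade-off up to an absolute constant in the plane, where layers of their trees are optimal among all covers. In every fixed dimension we have determined its exponent for each fixed overlap, and the exponent can be attained by an efficient learner.

Three questions remain. For $d\ge3$ and $j\ge3$ our bounds differ by a factor $k^{o(1)}$; the first open case is whether $f_3(k,3)=\Theta(k^2)$. Second, the constants of section 4 depend on $j$, and it would be good to have an analogue of Theorem 3.3 for growing overlap in dimension three. Finally, Theorem 4.2 allows any Boolean rule on decision trees with Boolean leaves. We do not know whether the sign of a sum of $j$ trees with arbitrary real leaf values can achieve a smaller exponent.
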